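# A finite length criterion for the stability of two timescale stochastic approximation with vanishing exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling criteria for stability of two timescale stochastic approximation require the faster ODE at infinity to be asymptotically stable. Actor-critic algorithms with Gibbs policies can violate this, because exploration vanishes as the actor grows. We prove a criterion that asks the faster trajectories only to have *finite length*. It allows controlled Markov noise without uniform ergodicity, and for monotone step-sizes it contains the theorem of Lakshminarayanan and Bhatnagar (2017). For a linear faster drift it is also necessary. As an application, the unprojected average cost actor-critic algorithm with weight decay, run on a single trajectory, is stable in every finite Markov decision process and for all features. In the tabular communicating case its limit points approach optimality as the weight decay tends to zero.

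*Keywords:* Two timescale stochastic approximation; Stability of iterates; Controlled Markov noise; Reinforcement learning

## 1. Introduction

An actor-critic algorithm evaluates a policy and improves it at the same time. The usual model for it is the two timescale stochastic approximation (SA) scheme (Borkar, 1997)

$$x_{n+1}=x_n+a(n)[H(x_n,y_n)+M^{(1)}_{n+1}],\qquad y_{n+1}=y_n+b(n)[G(x_n,y_n)+M^{(2)}_{n+1}].\tag{1}$$

Here $x_n$ is the critic, $y_n$ is the actor, and $b(n)/a(n)\to0$. Convergence theory for (1) presupposes *stability*, that is, almost sure boundedness of the iterates. Stability is often enforced by projection (Bhatnagar, Sutton, Ghavamzadeh, & Lee, 2009; Singh, Borkar, & Moulines, 2026).

Lakshminarayanan and Bhatnagar (2017), cited below as LB, gave a criterion that needs no projection, by extending the method of Borkar and Meyn (2000). They require $H$ and $G$ to be Lipschitz and the two scaled ODEs at infinity to be globally asymptotically stable. Their application is an actor-critic algorithm in which weight decay replaces the projection, with states drawn independently from the stationary law of the current policy.

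Deb and Bhatnagar (2021) extended the criterion to more timescales. Mahadevan, Chen, Liu, and Zhang (2026) extended it to Markov noise that does not depend on the iterates. Both keep the Lipschitz and asymptotic stability requirements. Results that allow iterate-dependent noise assume ergodicity uniformly in the parameter (Konda & Tsitsiklis, 2003; Borkar, Chen, Devraj, Kontoyiannis, & Meyn, 2025; Liu, Xie, & Zhang, 2025).

These hypotheses exclude the feedback loop that makes actor-critic stability hard. A large actor stops exploring, the unexcited critic then grows, and a large critic gives the actor large updates. This paper gives a criterion that handles this loop.

Section 2 shows the difficulty in an example and explains the method. Section 3 lists the assumptions and contributions. Section 4 treats the limiting ODEs. Section 5 proves the criterion and its converse (Theorems 7 and 9). Section 6 contains the application (Theorems 10 and 11), and Section 7 concludes.

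## 2. Overview of the method

**Failure of the scaling limit.** Consider two states with costs $\pm1$ and scalar critic features $\pm\frac12$. The agent can stay or switch, and a Gibbs policy switches with probability $1/(1+e^{y})$. Every such policy gives an irreducible aperiodic chain. The mean temporal difference (TD) update of the critic is

$$H(x,y)=\frac12\Big(1-\frac{x}{1+e^{y}}\Big).$$

This function is not Lipschitz. Its equilibrium $x=1+e^y$ grows exponentially in $y$. Moreover $H(cx,cy)/c\to0$ as $c\to\infty$ whenever $y>0$, so the limiting ODE has no attracting point. Thus assumptions A1 and A4 of LB can fail for their actor-critic algorithm, and the verification in their Proposition 11 does not hold in general.

Weight decay alone cannot be the reason for stability. If the slower drift in this example were $x-y$, the averaged slower ODE would be $\dot y=1+e^y-y$, which explodes.

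**Finite length.** The actor is driven by the TD *error*, which also drives the critic. We show that the critic cannot produce large errors for long without shrinking. In the limiting dynamics there is a norm $N$ that decreases at a rate at least equal to the absolute error, however the states are visited. Up to corrections, our Lyapunov function is

$$\|y_n\|+\Lambda\,\frac{b(n)}{a(n)}\,N(x_n).$$

The second term pays for whatever the critic adds to the first. When $y_n$ is large, weight decay gives a negative drift. When $y_n$ is moderate, exploration resumes and contracts the critic.

Mixing times are unbounded, so we cannot average the noise with the Poisson equation. We instead decompose each sample path into cycles by loop erasure, a device from the cycle representation of Markov chains (Kalpazidou, 2006).

## 3. Assumptions and contributions

Fix a finite, strongly connected directed graph with vertex set $S$. Loops and parallel edges are allowed, and "cycle" means simple cycle. For a path or cycle $\gamma$ and a function $F(z,e)$, write $F_\gamma(z)=\sum_{e\in\gamma}F(z,e)$. "Homogeneous" means positively homogeneous of degree one.

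Let $e_0,e_1,\dots$ be the edges of a random walk on the graph. Let $z_n=(x_n,y_n)$ start at a deterministic point and satisfy

$$x_{n+1}=x_n+a(n)[h(z_n,e_n)+p_n+M^{(1)}_{n+1}],\tag{2a}$$

$$y_{n+1}=y_n+b(n)[g(y_n)+q_n+M^{(2)}_{n+1}].\tag{2b}$$

The functions $h,g$ are the drifts at infinity, and $p_n,q_n$ collect the remaining terms. The iterate $z_n$ and the initial vertex of $e_n$ are measurable with respect to a filtration $\mathcal F_n$. The variables $e_n,p_n,q_n,M^{(i)}_{n+1}$ are $\mathcal F_{n+1}$-measurable. We write $\mathbf E_n=\mathbf E[\,\cdot\,|\mathcal F_n]$. A function $\omega(z,e)$ plays the part of the absolute TD error.

**B1** The functions $h(\cdot,e)$, $\omega(\cdot,e)$ and $g$ are Lipschitz and homogeneous, and $\|h\|\le\omega$. For each $x\ne0$, some edge has $\omega((x,0),e)>0$. For every $\eta>0$ there is a constant $K_\eta$ such that

$$\|p_n\|\le K_\eta+\eta\big(\|y_n\|+\omega(z_n,e_n)\big),\qquad \|q_n\|\le\eta\|y_n\|+K_\eta\big(1+\omega(z_n,e_n)\big).$$

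**B2** $\mathbf E_nM^{(i)}_{n+1}=0$ and $\mathbf E_n\|M^{(i)}_{n+1}\|^2\le K\sigma(z_n)^2$, where $\sigma(z)=1+\|y\|+\min_e\omega(z,e)$.

**B3** The sequences $a(n)$ and $\rho(n)=b(n)/a(n)$ are deterministic, positive and nonincreasing. Also $\sum_na(n)^2<\infty$ and $\rho(n)\to0$.

**B4** (Finite length) For every $\eta>0$ there is a Lipschitz homogeneous function $N(z)$, positive for $z\neq0$, with the following property. For each cycle $\gamma$ and each $y$, the solutions of $\dot x=h_\gamma(x,y)$ satisfy

$$N(x(t),y)+\int_0^t\omega_\gamma(x(s),y)\,ds\le N(x(0),y)+\eta t\|y\|,\qquad t\ge0.\tag{3}$$

**B5** The origin is globally asymptotically stable for $\dot y=g(y)$.

**B6** For every $R$ there is $\pi_R>0$ such that, on $\{\|y_n\|\le R\}$, each edge leaving the current vertex has conditional probability at least $\pi_R$ of being $e_n$.

The constant $\pi_R$ may tend to zero arbitrarily fast. The transition probabilities may be discontinuous and may depend on the whole past. The faster ODEs may have continua of equilibria. Our contributions are as follows.

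- B1–B6 imply stability (Theorem 7). For step-sizes satisfying B3, the theorem of LB is the case of a single loop (Corollary 8).
- For a linear faster drift, B4 follows from finitely many matrix inequalities (Lemma 1). It is also necessary for the stability of all schemes with that drift (Theorem 9).
- The actor-critic algorithm of LB is stable on a single trajectory of any finite Markov decision process, with no condition on the features (Theorem 10).
- In the tabular communicating case, the loss caused by weight decay vanishes with the decay parameter (Theorem 11). The parameter needed to exclude poor local minima can be as small as the inverse of a tower of exponentials (Proposition 12).

The monotonicity in B3 is not assumed by LB, although it holds for the usual polynomial schedules. Since B4 concerns every cycle, Theorem 7 does not contain the off-policy results of Mahadevan et al. (2026).

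## 4. Results on ODEs with switching

We give two ways of verifying B4.

**D1** The *linear case* is $h(z,e)=A(e)x$ and $\omega(z,e)=\|B(e)x\|$ for matrices $A(e),B(e)$.

**D2** In the linear case, let $\mathcal C$ be a family of cycles. Put

$$N_{\mathcal C}(x)=\sup\Big\{\|x(T)\|+\int_0^T\omega_{\gamma(t)}(x(t))\,dt\Big\}.$$

The supremum is over $T\ge0$ and solutions of $\dot x=A_{\gamma(t)}x$, $x(0)=x$, with $\gamma(t)\in\mathcal C$ piecewise constant. Write $N^*$ when $\mathcal C$ consists of all cycles.

The next lemma shows that quadratic dissipation on each cycle gives finite length. Discrete time relatives are due to Vladimirov, Elsner, and Beyn (2000) for finite sets of matrices, and to Güntürk and Thao (2019) for relaxed projections.

**Lemma 1.** *Consider the linear case, with $\|h\|\le\omega$.*

*(i) B4 holds if and only if $N^*$ is finite everywhere. One can then take $N=N^*(x)+\iota\|y\|$ for any $\iota>0$.*

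*(ii) $N^*$ is finite if, for every cycle $\gamma$,*

$$x^\top A_\gamma x<0\quad\text{whenever}\quad\omega_\gamma(x)>0.\tag{4}$$

**Proof.** (i) Applying (3) with $y=0$ on successive intervals bounds $N^*$. Conversely, $N_{\mathcal C}$ is a supremum of seminorms and dominates $\|x\|$, so it is a norm when finite. Concatenation of trajectories gives (3) for $N_{\mathcal C}$, with $\eta=0$ and $\gamma\in\mathcal C$.

(ii) We prove that $N_{\mathcal C}$ is finite by induction on $|\mathcal C|$, starting from $N_\emptyset=\|\cdot\|$.

If $\omega_\gamma(x)=0$ then $A_\gamma x=0$. Hence $A_\gamma+A_\gamma^\top$ is negative semidefinite, and $\|x(t)\|$ never increases. Let $X$ be the subspace on which all $\omega_\gamma$, $\gamma\in\mathcal C$, vanish. For $x\in X$ we have $A_\gamma x=0$, and semidefiniteness then gives $A_\gamma^\top x=0$. So $X^\perp$ is invariant, and it suffices to bound $\int\omega$ for trajectories in $X^\perp$.

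Fix a unit vector $u\in X^\perp$. The family $\mathcal C_u=\{\gamma\in\mathcal C:\omega_\gamma(u)=0\}$ is smaller than $\mathcal C$. By (4), there are $r\in(0,1)$ and $c>0$ such that $\frac d{dt}\|x\|\le-c$ whenever $\|x-u\|\le r$ and $\gamma(t)\notin\mathcal C_u$.

Take a trajectory with $\|x(0)\|=1$ and $\|x(0)-u\|<\delta<r$. Stop it when $\|x\|=1-\delta$ or $\|x-u\|=r$. Until then, cycles outside $\mathcal C_u$ are used for a total time of at most $\delta/c$. Under a cycle in $\mathcal C_u$, the vector $x-u$ solves the same ODE as $x$ and has the same value of $\omega_\gamma$. Since $N_{\mathcal C_u}$ is a norm,

$$N_{\mathcal C_u}(x(t)-u)+\int_0^t\omega_{\gamma(s)}(x(s))\,ds\le C_u\delta,$$

with $C_u$ independent of $\delta$. Choose $\delta=\delta_u$ so that $C_u\delta_u<r$. Then the second stopping condition never occurs, and $\int\omega\le1$ as long as $\|x\|>1-\delta_u$.

Cover the unit sphere of $X^\perp$ by finitely many of these $\delta_u$-balls, and let $\delta$ be the smallest radius. By homogeneity, a trajectory accumulates at most $\|x(0)\|$ before its norm shrinks by the factor $1-\delta$. Summing a geometric series gives $\int\omega\le\|x(0)\|/\delta$. ∎

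We shall use the following form of a theorem of Rosier (1992). *If $f$ is Lipschitz and homogeneous, and the origin is globally asymptotically stable for $\dot w=f(w)$, then there is a Lipschitz homogeneous $V$, smooth and positive away from the origin, with $\nabla V(w)\cdot f(w)\le-2\|w\|$.*

The next lemma shows that B4 is weaker than asymptotic stability.

**Lemma 2.** *Let the graph be a single loop, let $h$ be Lipschitz and homogeneous, and let $\omega=\|h\|$. If $\dot x=h(x,y)$ has a globally asymptotically stable equilibrium $\lambda(y)$ for each $y$, then B4 holds.*

**Proof.** Let $\Phi_t$ be the flow of $\dot x=h(x,y)$, $\dot y=0$. Take Rosier's function $V$ for $h(\cdot,0)$. Choose $R$ so large that $V(x)>R\|y\|$ implies $\|y\|\le\|x\|$ and $\nabla V(x)\cdot h(x,y)\le-\|x\|$. Put

$$N_1=(V(x)-R\|y\|)^+,\qquad F=(\|h\|-\eta\|y\|)^+.$$

We claim that, for some $T$, we have $F(\Phi_Tz)=0$ whenever $N_1(z)=0$. By homogeneity it suffices to consider $\|y\|=1$.

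Fix a unit vector $y_0$. Take a small ball $B'$ about $\lambda(y_0)$ on which $\|h(\cdot,y)\|\le\eta$ for $y$ near $y_0$. Take a ball $B$ containing $B'$ and $\{V\le R\}$. By asymptotic stability and continuous dependence, there is $T_0$ such that, for $y$ near $y_0$, trajectories from $B$ lie in $B'$ during $[T_0,2T_0]$. By iteration they lie in $B'$ for all $t\ge T_0$. A finite cover of the unit sphere proves the claim.

Let $N_2(z)=\int_0^TF(\Phi_tz)\,dt$. This function is Lipschitz and homogeneous, and its derivative along the flow is $F(\Phi_Tz)-F(z)$. The first term vanishes where $N_1=0$, and is at most $C\|x\|$ elsewhere. Hence $N=CN_1+N_2+\|y\|$ has derivative at most $-F\le-\|h\|+\eta\|y\|$ almost everywhere along trajectories. ∎

## 5. Main results

Both timescales will be bounded by means of the following lemma.

**Lemma 3.** *Let $X_j\ge0$ be square integrable and adapted to $\mathcal G_j$, with $X_{j+1}\le X_j+Y_j$. Let $\tau_j\ge0$ be deterministic and summable. Suppose that $\mathbf E[Y_j^2|\mathcal G_j]\le\tau_j(1+X_j)^2$, and that $\mathbf E[Y_j|\mathcal G_j]\le\tau_j(1+X_j)$ on $\{X_j>R\}$ for a constant $R\ge 0$. Then $\sup_jX_j<\infty$ a.s.*

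**Proof.** The function $F(X)=1+((X-R)^+)^2$ is nondecreasing, and $F(X+Y)\le F(X)+2(X-R)^+Y+Y^2$. Hence

$$\mathbf E[F(X_{j+1})|\mathcal G_j]\le F(X_j)+3\tau_j(1+X_j)^2\le(1+C\tau_j)F(X_j).$$

So $F(X_j)/\prod_{i<j}(1+C\tau_i)$ is a nonnegative supermartingale. ∎

In Sections 5.1 and 5.2 we assume B1–B6 and work on blocks of a fixed length $m\ge|S|$. Sums over $k$ run over $n\le k<n+m$.

**D3** Put $Z_n=1+\|z_n\|$ and

$$\Omega_n=\mathbf E_n\sum_k\omega(z_n,e_k),\qquad Q_n=m\|y_n\|+\Omega_n.$$

Put $\tau_n=a(n)^2+[a(n)-a(n+m)]+[b(n)-b(n+m)]$. This sequence is summable by B3.

**D4** $O(u)$ denotes a random quantity $Y$ with $(\mathbf E_n\|Y\|^2)^{1/2}\le Cu$. Constants $C$ may depend on $m$ and $N$, but not on $n$. Thresholds for "large $n$" are deterministic.

All terms in (2) have linear growth, so $z_k-z_n=O(a(n)Z_n)$ for $n\le k\le n+m$. The function $\sigma$ is Lipschitz and $m\sigma(z_n)\le m+Q_n$. Orthogonality of martingale differences therefore gives

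$$\mathbf E_n\Big\|\sum_ka(k)M^{(1)}_{k+1}\Big\|\le a(n)\Big[\sqrt{K/m}\,(m+Q_n)+Ca(n)Z_n\Big].\tag{5}$$

The same bound holds for $\sum_kb(k)M^{(2)}_{k+1}$, with $b(n)$ in front of the bracket.

### 5.1. Faster timescale analysis

**D5** Let $\Gamma_0$ be the empty path. Append $e_n$ to $\Gamma_n$. If this closes a cycle, call it $\gamma_n$ and erase it. Otherwise let $\gamma_n$ be empty. The remaining path is $\Gamma_{n+1}$. Each $\Gamma_n$ has fewer than $|S|$ edges, and for every $F$ and $z$,

$$\sum_kF(z,e_k)=\sum_kF_{\gamma_k}(z)+F_{\Gamma_{n+m}}(z)-F_{\Gamma_n}(z).\tag{6}$$

**D6** Given $N$ as in B4, put

$$\tilde x_n=x_n-a(n)h_{\Gamma_n}(z_n),\qquad W_n=N(\tilde x_n,y_n)-a(n)\omega_{\Gamma_n}(z_n).$$

We have $|W_n-N(z_n)|\le Ca(n)\|z_n\|$. Hence, for large $n$,

$$\|z_n\|/C\le W_n\le C\|z_n\|,\qquad W_{n+m}-W_n=O(a(n)Z_n).\tag{7}$$

The next lemma transfers (3) to the iterates. It uses no mixing property of the walk.

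**Lemma 4.** *For each $\eta\in(0,1)$ one can choose $N$ so that, for all sufficiently large $m$ and then all large $n$,*

$$\mathbf E_n[W_{n+m}-W_n]\le a(n)(-\Omega_n+\eta Q_n+C)+C\tau_nZ_n.\tag{8}$$

**Proof.** Take $N$ from B4 with parameter $\eta/3$. Let $\ell$ and $\ell'$ be its Lipschitz constants in $x$ and $y$. Write $a=a(n)$ and $r=\sum_ka(k)(p_k+M^{(1)}_{k+1})$. Freezing $z_k$ and $a(k)$ in (2a) and using (6), we get

$$\tilde x_{n+m}=\tilde x_n+a\sum_kh_{\gamma_k}(z_n)+r+O(\tau_nZ_n).$$

Start at $\tilde x_n$ and follow $\dot x=h_{\gamma_k}(x,y_n)$ for time $a$, for each nonempty $\gamma_k$ in turn. This trajectory stays within $CaZ_n$ of $x_n$. It ends at $\tilde x_n+a\sum_kh_{\gamma_k}(z_n)+O(a^2Z_n)$. Apply (3) along it, and then (6) with $F=\omega$. This gives

$$W_{n+m}-W_n\le-a\sum_k\omega(z_n,e_k)+\frac\eta3am\|y_n\|+\ell\|r\|+\ell'\|y_{n+m}-y_n\|+O(\tau_nZ_n).$$

Use B1 with parameter $\eta/(6\ell)$, and take $m$ so large that $\ell\sqrt{K/m}\le\eta/6$. By (5),

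$$\ell\,\mathbf E_n\|r\|\le a(\eta Q_n/3+C)+Ca^2Z_n.$$

Similarly,

$$\mathbf E_n\|y_{n+m}-y_n\|\le C_0\,\rho(n)\,a\,(m+Q_n)+Ca^2Z_n,$$

where $C_0$ depends on neither $N$ nor $m$. For large $n$ we have $\ell'C_0\rho(n)\le\eta/3$, and (8) follows. ∎

The next lemma is the only place where exploration is used. Some care is needed, because a large $x_n$ can make $y_n$ large in a single step.

**Lemma 5.** *For every $R>0$ there is $R'$ such that, for large $n$, $\|z_n\|\ge R'$ implies $Q_n\ge R$.*

**Proof.** This is clear if $\|y_n\|\ge R$, so assume $\|y_n\|<R$. Put $\pi=\pi_{R+1}$ and $T=R(2/\pi)^{|S|}$.

By B1, $\max_e\omega(z,e)\ge c\|x\|-C\|y\|$ for some $c>0$. So, if $R'$ is large, some edge has $\omega(z_n,e)\ge T$. Take a shortest path $f_0,\dots,f_j$ from the current vertex that ends with such an edge. Then $j<|S|$, and $\omega(z_n,f_i)<T$ for $i<j$.

Let $i<j$. Suppose that the walk has followed $f_0,\dots,f_{i-1}$ and that $\|z_{n+i}-z_n\|\le i/|S|$. Then $\|y_{n+i}\|\le R+1$, and both $\omega(z_{n+i},f_i)$ and $\sigma(z_{n+i})$ are bounded in terms of $R$ alone.

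By B6 and Chebyshev's inequality, with conditional probability at least $\pi/2$ the walk takes $f_i$ and both noise terms are bounded in terms of $R$. Since $\|h\|\le\omega$, on this event $\|z_{n+i+1}-z_{n+i}\|\le C_Ra(n)$. For large $n$ this is at most $1/|S|$.

By induction, and B6 for the last edge, the whole path is followed with probability at least $(\pi/2)^{|S|}$. Hence $\Omega_n\ge(\pi/2)^{|S|}T=R$. ∎

### 5.2. Slower timescale analysis

Let $V$ be Rosier's function for $g$.

**Lemma 6.** *There is $K'>0$, independent of $m$, such that for all sufficiently large $m$,*

$$\mathbf E_n[V(y_{n+m})-V(y_n)]\le b(n)\big(-m\|y_n\|+K'\Omega_n+C\big)+C\tau_n\big(\rho(n)Z_n+\|y_n\|\big).\tag{9}$$

**Proof.** Write $b=b(n)$ and $r=\sum_kb(k)(q_k+M^{(2)}_{k+1})$. Since $a(n)b\le\tau_n\rho(n)$,

$$y_{n+m}=y_n+mb\,g(y_n)+r+O\big(\tau_n(\rho(n)Z_n+\|y_n\|)\big).$$

Comparison with the flow of $g$ gives

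$$V(y_n+mb\,g(y_n))\le V(y_n)-2mb\|y_n\|+Cb^2\|y_n\|.$$

Let $\ell$ be the Lipschitz constant of $V$. Use B1 with $\eta=1/(2\ell)$, and take $m$ so large that $\ell\sqrt{K/m}\le\frac12$. Then

$$\ell\,\mathbf E_n\|r\|\le b\big(m\|y_n\|+K'\Omega_n+C\big)+Ca(n)bZ_n,$$

with $K'=\ell K_\eta+\frac12$. Adding these estimates proves (9). ∎

**Theorem 7.** *Under B1–B6, $\sup_n(\|x_n\|+\|y_n\|)<\infty$ almost surely. In the linear case, the requirement $\rho(n)\to0$ can be dropped.*

**Proof.** Put $\Lambda=K'+1$ and $\eta=1/(2\Lambda)$. Fix $N$ and $m$ so that (8) and (9) hold. In the first two steps, $n$ runs over large multiples of $m$.

*The slower iterates.* Let $L_n=V(y_n)+\Lambda\rho(n)W_n$. By (7),

$$\rho(n)Z_n+\|y_n\|\le C(1+L_n),\qquad L_n\le C\|z_n\|.$$

Since $\rho$ is nonincreasing and $W_{n+m}\ge0$, we have $L_{n+m}\le L_n+Y_n$, where

$$Y_n=V(y_{n+m})-V(y_n)+\Lambda\rho(n)(W_{n+m}-W_n).$$

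Here $Y_n=O(b(n)Z_n)=O(a(n)(1+L_n))$. Adding (9) to $\Lambda\rho(n)$ times (8) gives

$$\mathbf E_nY_n\le b(n)(C-Q_n/2)+C\tau_n(1+L_n).$$

By Lemma 5, the first term is nonpositive when $L_n$ exceeds a fixed level. Lemma 3 shows that $L_n$, and hence $y_n$, is a.s. bounded along these times.

*The faster iterates.* Fix $R$, and stop $W_n$ at the first of these times at which $\|y_n\|>R$. Before that time, (7) and (8) give

$$\mathbf E_n[W_{n+m}-W_n]\le a(n)(C+mR-Q_n/2)+C\tau_n(1+W_n).$$

By Lemmas 5 and 3, the stopped process is a.s. bounded. Almost every path is never stopped for some integer $R$. So $z_n$ is a.s. bounded along multiples of $m$.

*Intermediate times.* The variables $\max_{n\le k\le n+m}\|z_k-z_n\|^2/Z_n^2$ have summable expectations. They therefore tend to zero a.s., and the whole sequence is bounded.

The condition $\rho(n)\to0$ was used only to make $\ell'C_0\rho(n)$ small in Lemma 4. In the linear case, $\ell'=\iota$ is arbitrarily small by Lemma 1(i). ∎

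**Corollary 8.** *Consider (1) with $H,G$ Lipschitz, step-sizes as in B3, and martingale differences satisfying $\mathbf E_n\|M^{(i)}_{n+1}\|^2\le K(1+\|z_n\|^2)$. Assume, as in LB, the following limits as $c\to\infty$, uniformly on compacts.*

- *$H(cz)/c\to h(z)$, and $\dot x=h(x,y)$ has a globally asymptotically stable equilibrium $\lambda(y)$ that is Lipschitz in $y$.*
- *$G(c\lambda(y),cy)/c\to g(y)$, and B5 holds.*

*Then B1–B6 hold, and the iterates are stable.*

**Proof.** Take a single loop and $\omega=\|h\|$. Lemma 2 gives B4, and B6 is trivial. The map $\lambda$ is homogeneous, and $h$ vanishes only on its graph. Compactness of the unit sphere gives

$$\|z\|\le C(\|y\|+\omega(z)),\qquad \|x-\lambda(y)\|\le\eta\|y\|+C_\eta\,\omega(z)\quad\text{for all }\eta>0.$$

The first inequality gives B2 and the bound on $p_n=H(z_n)-h(z_n)$. The second gives the bound on $q_n=G(z_n)-g(y_n)$. ∎

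### 5.3. Necessity of finite length

**Theorem 9.** *Consider the linear case, with $h$ and $\omega$ as in B1. Let $a(n)=(n+1)^{-\alpha}$ and $b(n)=(n+1)^{-\beta}$, where $\frac12<\alpha<\beta\le1$. Then all schemes (2) with these data that satisfy B1, B2, B5 and B6 are stable if and only if B4 holds.*

**Proof.** Sufficiency is Theorem 7. Suppose B4 fails. By Lemma 1, $X_0=\{N^*<\infty\}$ is a proper subspace. It is invariant under every $A_\gamma$, since $N^*$ does not increase along trajectories.

*Small forcing makes the ODE grow.* Fix $\eta\in(0,1]$ and consider

$$\dot x=A_{\gamma(t)}x+\eta\,\omega_{\gamma(t)}(x)\,\nu(t),\tag{10}$$

where $\nu(t)$ is a piecewise continuous unit vector. We claim that every unit vector can be steered to norm greater than $3$.

A nonzero point of $X_0$ can be moved out of $X_0$. For this, use a direction $\nu\notin X_0$ and a cycle with $\omega_\gamma(x)>0$, which exists because every edge lies on a cycle.

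From a point outside $X_0$, there are unforced trajectories $x(t)$ with $\int\omega$ arbitrarily large, since $\|x(T)\|\le\|x(0)\|+\int\omega$. For such a trajectory let

$$\dot\mu=\eta\mu\,\omega_{\gamma(t)}(x)/\|x\|,\qquad\mu(0)=1.$$

Then $\mu x$ solves (10) with $\nu=x/\|x\|$. Also $\frac d{dt}(-1/\mu)=\eta\,\omega_{\gamma(t)}(x)/\|\mu x\|$. Integrating gives $\sup_t\|\mu x\|\ge\eta\int\omega$, which proves the claim. By continuity and compactness, finitely many controls $(\gamma(\cdot),\nu(\cdot))$ suffice for all unit vectors.

*Discretization.* A walk imitates such a control by going repeatedly round each cycle, joining successive cycles by paths of at most $|S|$ edges. Set $p_n=\eta\,\omega(x_n,e_n)\nu$ and $M^{(1)}=0$. One round is then an Euler step for (10), up to an error $o(a(n))\|x_n\|$.

Take $\eta=1/j$. By convergence of Euler's method and homogeneity, there are $n_j$ and $T_j$ with the following property. From any $n\ge n_j$, any vertex and any $x_n\ne0$, we can at least double $\|x_n\|$ in a *stage of level $j$*. In this stage $\|p_k\|\le\omega(x_k,e_k)/j$, and the step-sizes $a(k)$ sum to at most $T_j$.

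*A divergent plan.* Let $y_0=0$ and $y_{n+1}=y_n+b(n)(\omega(x_n,e_n)-y_n)$. Use bounded forcing to arrange $x_{n_1}\neq0$, and then run stages one after another.

A stage that starts from norm $r$ has $\sum a(k)\omega(x_k,e_k)\ge r/2$. At its end, therefore, $y_n\ge c_j\rho(n)r$ for some $c_j>0$. During a stage, $y$ can fall by at most a factor depending on $T_j$.

At a fixed level, $r$ grows at least exponentially in $\sum_{k<n}a(k)$, whereas $\rho(n)$ decays polynomially in this sum. So $\rho(n)r$ and $y_n$ tend to infinity. Pass to level $j+1$ once $n\ge n_{j+1}$ and both quantities are so large that stages of level $j+1$ keep $y$ above $j$. This gives a deterministic plan that satisfies B1 and has $y_n\to\infty$.

*Exploration.* At time $n$, abandon the plan with probability $2^{-n-1}$. From that step on, choose outgoing edges uniformly and set $p=0$. Along the plan, $y_n\le R$ for only finitely many $n$, so B6 holds. With positive probability the plan is never abandoned, and then $y_n\to\infty$. ∎

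## 6. An application in reinforcement learning

Consider a Markov decision process (MDP) with finitely many states $s$ and actions $u$, costs $c(s,u)$, and transition probabilities $P(s'|s,u)$. Let $\phi(s)$ be arbitrary critic features. Let $\pi_\theta(u|s)$ be positive and continuously differentiable in $\theta$, with a bounded score $\psi_\theta(s,u)=\nabla_\theta\log\pi_\theta(u|s)$. Gibbs policies with arbitrary features have these properties.

We run Algorithm 1 of LB on a single trajectory, with $u_n\sim\pi_{\theta_n}(\cdot|s_n)$ and $s_{n+1}\sim P(\cdot|s_n,u_n)$:

$$\begin{aligned}
\hat J_{n+1}&=\hat J_n+a(n)\big(c(s_n,u_n)-\hat J_n\big),\\
\delta_n&=c(s_n,u_n)-\hat J_n+\big(\phi(s_{n+1})-\phi(s_n)\big)^\top v_n,\\
v_{n+1}&=v_n+a(n)\,\delta_n\,\phi(s_n),\\
\theta_{n+1}&=\theta_n-b(n)\big(\delta_n\psi_{\theta_n}(s_n,u_n)+\epsilon\theta_n\big).
\end{aligned}\tag{11}$$

**Theorem 10.** *Let $a(n)$ and $b(n)/a(n)$ be positive and nonincreasing, with $\sum_na(n)^2<\infty$. For every finite MDP, all features, every $\epsilon>0$ and every initial condition, the sequence $(\hat J_n,v_n,\theta_n)$ is almost surely bounded.*

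**Proof.** The sequence $\hat J_n$ has a deterministic bound, because $a(n)\le1$ eventually.

Form the graph with an edge $(s,u,s')$ whenever $P(s'|s,u)>0$. Every trajectory eventually remains in one strongly connected component. So it suffices to fix such a component $S$ and a time $n_0$, and to prove boundedness on the event that $s_n\in S$ for all $n\ge n_0$.

Condition on the history up to $n_0$. From then on, replace any sampled transition that leaves $S$ by a fixed edge of $S$ out of the current state. This does not change the algorithm on the event in question, and the modified walk satisfies B6.

Let $\Pi$ be the orthogonal projection onto $U=\operatorname{span}\{\phi(s')-\phi(s):s,s'\in S\}$. Put $x_n=\Pi v_n\in U$ and $y_n=\theta_n$. Note that $\delta_n$ depends on $v_n$ only through $x_n$. For $e=(s,u,s')$, write $\Delta_e(x)=(\phi(s')-\phi(s))^\top x$.

The iterates have the form (2), with no martingale terms and with

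$$h=\Delta_e(x)\,\Pi\phi(s),\qquad \omega=\big(1+\max_s\|\phi(s)\|\big)|\Delta_e(x)|,\qquad g(y)=-\epsilon y.$$

The term $p_n=(c(s_n,u_n)-\hat J_n)\Pi\phi(s_n)$ is bounded. The term $q_n=-\delta_n\psi_{\theta_n}(s_n,u_n)$ satisfies $\|q_n\|\le C(1+\omega)$. Since $S$ is connected, each nonzero $x\in U$ has $\Delta_e(x)\ne0$ for some $e$. Thus B1, B2 and B5 hold.

For $x\in U$ and a cycle $\gamma$, the squares $(\phi(s)^\top x)^2$ telescope, and so

$$x^\top A_\gamma x=\sum_{e\in\gamma}\big(\phi(s)^\top x\big)\Delta_e(x)=-\frac12\sum_{e\in\gamma}\Delta_e(x)^2.$$

This is the cycle form of the negativity used by Tsitsiklis and Van Roy (1999), and it gives (4). By Lemma 1 and Theorem 7, $x_n$ and $\theta_n$ are a.s. bounded.

It remains to bound $(I-\Pi)v_n$. The vector $\phi_0=(I-\Pi)\phi(s)$ is the same for all $s\in S$. So the increments of $(I-\Pi)v_n$ are $a(n)\delta_n\phi_0$, and

$$a(n)\delta_n=\hat J_{n+1}-\hat J_n+\big(\phi(s_{n+1})-\phi(s_n)\big)^\top a(n)x_n.$$

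Since $x_n$ is bounded, the increments of $a(n)x_n$ are at most a path-dependent constant times $a(n)^2+a(n)-a(n+1)$. They are therefore summable. Summation by parts shows that $\sum_na(n)\delta_n$ has bounded partial sums. ∎

**Remark.** The proof also covers several agents who each run (11) in a finite stochastic game, with common step-sizes but their own costs and features. Stack their parameters and label the edges by joint actions. The matrices $A_\gamma$ are then block diagonal and still satisfy (4).

The objection to projection is that it may exclude the desired solution. We now show that weight decay, made small enough, leads the tabular algorithm to nearly optimal policies. Agarwal, Kakade, Lee, and Mahajan (2021) prove a related property of the log-barrier, for discounted problems with an exploratory initial distribution. No such distribution is available here.

Let the MDP be communicating, meaning that its graph is strongly connected. Let it have state set $S$ and $k$ actions, and let $|c|\le1$. Take the $\phi(s)$ to be the coordinate vectors, and $\pi_\theta(u|s)\propto e^{\theta_{su}}$. Write $J(\theta)$, $d^\theta$, $V^\theta$ and $A^\theta$ for the average cost, stationary law, differential cost and advantage. Let $J^*$ be the optimal average cost, and put $J_\epsilon(\theta)=J(\theta)+\epsilon\|\theta\|^2/2$. Let $\mathrm{Log}_j$ be the $j$-fold iterate of $t\mapsto\log(1+t)$.

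**Theorem 11.** *In this setting, assume B3 and $\sum_nb(n)=\infty$. Then $\theta_n$ converges a.s. to the set of critical points of $J_\epsilon$. There is a constant $C$, depending only on the MDP, such that every critical point satisfies*

$$J(\theta)-J^*\le C\big/\mathrm{Log}_{|S|}(1/\epsilon).$$

**Proof.** *Convergence.* We use the following facts from Benaïm (1999), together with Sard's theorem. Consider a bounded recursion $w_{n+1}=w_n+\alpha_n(f(w_n)+r_n+r_n')$, with $f$ smooth, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that $\sum\alpha_nr_n$ converges and $r_n'\to0$. Then $w_n$ asymptotically tracks $\dot w=f(w)$ over every fixed time horizon. If $f$ is a gradient, all limit points are zeros of $f$.

Let $F(z,e)$ be one of the update directions in (11), where now $z=(\hat J,v,\theta)$. Let $\bar F(z)$ be its stationary mean. The Poisson equation for a finite irreducible chain gives

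$$F(z_n,e_n)-\bar F(z_n)=\chi(z_n,s_n)-\chi(z_n,s_{n+1})+\text{a martingale difference},$$

with $\chi$ smooth in $z$. By Theorem 10, $z_n$ is bounded, so its increments are of order $a(n)$. Summation by parts and martingale convergence show that $\sum\alpha_n(F(z_n,e_n)-\bar F(z_n))$ converges a.s., both for $\alpha_n=a(n)$ and for $\alpha_n=b(n)$.

On the faster timescale the limiting ODE keeps $\theta$ fixed. The errors $j=\hat J-J(\theta)$ and $w=v-V^\theta$ satisfy

$$\frac{dj}{dt}=-j,\qquad \dot w=\operatorname{diag}(d^\theta)\big((P_\theta-I)w-j\mathbf 1\big),$$

where $P_\theta$ is the transition matrix of $\pi_\theta$. The matrix $\operatorname{diag}(d^\theta)(P_\theta-I)$ generates an irreducible chain. So $j$, and $w$ modulo constants, decay exponentially, uniformly for $\theta$ in compact sets. By tracking, the same errors of the iterates tend to zero.

By the policy gradient formula $\partial J/\partial\theta_{su}=d^\theta(s)\pi_\theta(u|s)A^\theta(s,u)$, the mean actor update is then $-\nabla J_\epsilon(\theta_n)+o(1)$. This proves convergence to the critical set.

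*The critical points.* Fix one, and drop $\theta$ from the notation. We have

$$d(s)\pi(u|s)A(s,u)=-\epsilon\theta_{su}.$$

Summing over $u$ gives $\sum_u\theta_{su}=0$. Put $t_s=-\min_u\theta_{su}\ge0$ and $w_s=\min_ud(s)\pi(u|s)/\epsilon$. Then $\theta_{su}\le(k-1)t_s$ and $-A(s,u)=\theta_{su}e^{-\theta_{su}-t_s}/w_s$. The least likely action at $s$ has advantage $t_s/w_s$, and for all $u$,

$$-A(s,u)\le\min\{1,(k-1)t_s\}/w_s.\tag{12}$$

Let $f(s)=\max V-V(s)\ge0$. The Bellman equation reads

$$A(s,u)=c(s,u)-J+f(s)-\sum_{s'}P(s'|s,u)f(s').\tag{13}$$

It gives $t_s/w_s\le2+f(s)$. Together with (12), it also gives $\sum_{s'}P(s'|s,u)f(s')\le k(2+f(s))$ for every $u$. Following paths from a state where $f=0$, we obtain $f\le C$, uniformly in $\epsilon$.

Hence $t_s\le Cw_s$. Since $\min_u\pi(u|s)\ge e^{-kt_s}/k$,

$$d(s)/\epsilon\le kw_se^{kt_s}\le e^{Cw_s}-1.$$

That is, $w_s\ge\mathrm{Log}_1(d(s)/\epsilon)/C$. Also $d(s')/\epsilon\ge P(s'|s,u)\,w_s$ for every $u$.

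Start at a state with $d(s)\ge1/|S|$. Every other state is at most $|S|-1$ edges away. Iterate the last two inequalities, using $\mathrm{Log}_1(t/C)\ge\mathrm{Log}_1(t)/C$ for $C\ge1$ and $\mathrm{Log}_1(t)\le t$. This gives $\min_sw_s\ge\mathrm{Log}_{|S|}(1/\epsilon)/C$.

Finally, average (13) against the stationary state-action law of an optimal policy. By (12), $J-J^*\le1/\min_sw_s$. ∎

The next result shows that the iterated logarithm reflects a real obstacle. Put $T_0=\frac12$ and $T_{j+1}=T_j(1+e^{T_j/2})$.

**Proposition 12.** *For each $L\ge2$ there is a communicating MDP with $L+1$ states and two actions with the following property. Whenever $1/T_{L-1}\le\epsilon\le1/200$, the function $J_\epsilon$ has a local minimum at which $J-J^*>1/8$.*

**Proof.** The states are $0,\dots,L$. The action *reset* costs $0$ and leads to state $0$. At $i<L$, the action *advance* costs $1$ and leads to $i+1$. At $L$ it costs $-1/8$ and stays at $L$. Thus $J^*=-1/8$.

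Centering the logits at each state preserves $J$ and does not increase the penalty. So we may give reset and advance the logits $t_i$ and $-t_i$. The probability of advancing is $r_i=1/(1+e^{2t_i})$.

Normalize $V(0)=0$. Put $G_i=1+V(i+1)$ for $i<L$, and $G_L=V(L)-\frac18$. Then

$$V(i)=-J+r_iG_i,\qquad \tfrac12\,\partial J_\epsilon/\partial t_i=\epsilon t_i-d(i)r_i(1-r_i)G_i.$$

Minimize the coercive function $J_\epsilon$ subject to $r_L\le2/3$. At $t=(3,0,\dots,0)$ its value is at most $3r_0+9\epsilon<1/12$. So at the minimizer $J<1/12$, and

$$V(L)=-\frac{J+r_L/8}{1-r_L}\ge-\frac12.$$

Backward induction gives $G_i\ge\frac12$ for all $i<L$. In particular $J=r_0G_0>0$. It remains to show that the constraint is inactive.

For $i<L$, put $\kappa_i=d(i)r_i/\epsilon$. Stationarity in $t_i$ gives $t_i=\kappa_i(1-r_i)G_i$. This is positive, so $r_i<\frac12$ and $t_i\ge\kappa_i/4$. Therefore

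$$\kappa_{i-1}=\kappa_i/r_i\ge\kappa_i(1+e^{\kappa_i/2}),\qquad1\le i<L.$$

Since $\kappa_0\le1/\epsilon\le T_{L-1}$, we get $\kappa_{L-1}\le\frac12$.

Now $d(L)(1-r_L)=\epsilon\kappa_{L-1}$ and $-G_L\le\frac58$. Hence $\partial J_\epsilon/\partial t_L\le2\epsilon(t_L+\frac5{24})$. The constraint is $t_L\ge-\frac12\log2$. If it were active, this derivative would be negative, contradicting minimality. ∎

For example, with seven states the proposition applies to every $\epsilon$ between $10^{-40000}$ and $1/200$.

## 7. Conclusions

When the slower recursion is driven by the error of the faster one, asymptotic stability of the faster ODE at infinity can be replaced by finite length of its trajectories. For a linear faster drift this condition is exact. It shows that any positive weight decay stabilizes the average cost actor-critic algorithm in every finite MDP, without projection or ergodicity assumptions. In the tabular communicating case the loss in performance vanishes with the decay parameter, although that parameter may have to be extremely small. Our proofs use a finite noise graph, and we leave eligibility traces and infinite state spaces open.
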